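# A Forest-Packing Law for the Local Learning Coefficient of Quadratic Networks on Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Cullen, Estan-Ruiz, Danait and Li study grokking by comparing local learning coefficients (LLCs) of competing basins. Assuming genericity and non-defectivity, they assign the value $K(3p-1)/2$ to a width-$K$ quadratic network for addition modulo $p$. We determine how much of this formula survives on the one-hot data of the task, with no non-defectivity assumption. For every training set, the generic LLC is given by a forest-packing number of the training graph up to an error $O(p^2)$, and examples show that this order is optimal. For a random training set of size $N\ge Cp\log p$, it is exactly $\frac12\min\{K(3p-2),\,p(N-1)\}$ outside a window of $O(p)$ widths. No solution of modular addition attains $K(3p-1)/2$. However, for random training sets and $p\ll K\le N/3$, we construct exact solutions that attain it asymptotically. Their LLC is at least $3-o(1)$ times that of an interpolant with zero test accuracy.

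## 1 Introduction

A network groks when it fits its training data long before it generalises [Pow22]. Cullen et al. [CEDL26] describe this as a move between near-zero-loss basins ranked by their LLC. Their main theorem identifies the generic LLC of a quadratic network with half the dimension of a secant variety. If that variety is non-defective, each neuron contributes $(3p-1)/2$ in the architecture used for modular addition.

The identification requires the inputs to determine the quadratic forms computed by the network. One-hot pairs do not determine them, and the LLC tracked in experiments uses only some of these pairs. Moreover, a solution of modular addition is a special parameter. This leaves two questions. What replaces the formula on a given training set? How close to it can an actual solution come?

Counting parameters gives upper bounds for both questions. We prove matching lower bounds.

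**Contributions.**

- In Section 4, we determine the generic LLC of every training set up to an additive error of optimal order. For random training sets we obtain its exact value on both sides of a sharp threshold at three examples per neuron.
- In Section 5, we construct exact solutions of modular addition whose LLC nearly reaches the generic value. We deduce that a generalising solution can have asymptotically three times the LLC of a memorising one.

## 2 Background

### 2.1 The local learning coefficient

Let $L(\theta)=\|\Phi(\theta)-y\|^2$ with $\Phi$ polynomial, and let $L(\theta^*)=0$. Near $\theta^*$, the volume of $\{L\le\varepsilon\}$ has order $\varepsilon^{\lambda(\theta^*)}$ up to logarithms. The exponent is the LLC [Wat09, Lau25]. We use two elementary facts.

**(F1)** $\lambda(\theta^*)\ge\frac12\operatorname{rank}D\Phi(\theta^*)$, with equality if this rank is maximal over all parameters. Indeed, that many coordinates of $\Phi$ extend to a local chart, and the equality follows from the constant rank theorem.

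**(F2)** If $\{L=0\}$ contains a submanifold of codimension $c$ through $\theta^*$, then $\lambda(\theta^*)\le c/2$. Indeed, $L$ is at most a constant times the squared distance to that submanifold.

### 2.2 Related work

**Secant dimensions.** Dimensions of polynomial networks were studied by Kileel, Trager and Bruna [KTB19], and the secant varieties used in [CEDL26] by Abo and Brambilla [AB09]. Building on Ådlandsvik [Ådl87], Blomenhofer and Casarotti [BC23] prove non-defectivity outside a short window for invariant varieties in an irreducible representation. Our Lemmas A.1 and C.1 adapt their argument. A typical training set has no symmetry, so we replace irreducibility by an inequality for all subspaces, derived from graph expansion (Lemma C.3).

**Finite data and rigidity.** Montanari and Zhong [MZ22] and Madden and Thrampoulidis [MT24] bound Jacobian ranks for spherical or generic inputs. These results do not cover one-hot pairs. Low-rank completion was connected with graph rigidity in [SC10], and Hamaguchi and Tanigawa [HT24] treat random tensor completion at fixed rank. Here the rank ranges up to order $p^2$. Our example for the error term follows the hinge obstructions of rigidity theory. Random vertex orders, used in Appendix D, were used for rigidity by Villányi [Vil23].

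**Special solutions.** Fourier solutions of modular addition are due to Gromov [Gro23] and Tian [Tia25]. Shutman, Louidor and Tessler [SLT25] study a bilinear surrogate of the network, which also appears in our proofs. Kurumadani [Kur26] gives upper bounds for LLCs at singular parameters.

## 3 Problem Set-up

### 3.1 The training graph

Let $p\ge5$ be prime. A training set $\Omega\subseteq\mathbb Z_p^2$ of size $N\ge1$ is a bipartite graph on two copies $A,B$ of $\mathbb Z_p$. The edge $ab$ has label $e_{a+b}\in\mathbb R^p$.

For $F\subseteq\Omega$, let $\operatorname{rk}F$ be $2p$ minus the number of components of $(A\sqcup B,F)$. Define
$$\varphi_\kappa(\Omega)=\min_{F\subseteq\Omega}\big(|\Omega\setminus F|+\kappa\operatorname{rk}F\big).$$
For integer $\kappa$, the matroid union theorem identifies this with the largest number of examples covered by $\kappa$ forests.

### 3.2 Model architecture

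We use the network and the sample-centred squared loss of [CEDL26, §3]. Neuron $j$ has weights $w_j\in\mathbb R^{A\sqcup B}$ and $v_j\in\mathbb R^p$. After changing signs on $B$, its preactivation is $\ell(w_j)$, where $\ell(w)_{ab}=w_a-w_b$. The training outputs are
$$\Phi(\theta)=\sum_{j=1}^K v_j\otimes\ell(w_j)^2\in\mathbb R^p\otimes\mathbb R^\Omega,$$
with products in $\mathbb R^\Omega$ taken entrywise. Centring amounts to working modulo $\mathbb R^p\otimes\mathbf 1$.

*Generic* means outside a proper algebraic subset. Let $\lambda_{\rm gen}(\Omega,K)$ be half the generic rank of the centred Jacobian. By (F1), it is the training LLC at a generic parameter that generates the labels. It is also the LLC of the linearised network at almost every initialisation, whatever the labels.

All implicit constants are absolute.

## 4 The Generic LLC on a Training Set

Define the forest bound
$$\Lambda(\Omega,K)=\tfrac12\min\big\{pN,\ (p-1)K+p\,\varphi_{K/p}(\Omega)\big\}.$$

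**Theorem 4.1 (Forest-packing law).** For every training set and every width,
$$\Lambda(\Omega,K)-\tfrac{11}{2}p^2\ \le\ \lambda_{\rm gen}(\Omega,K)\ \le\ \Lambda(\Omega,K).$$

The relative error vanishes as soon as $K,N\gg p$. The additive error has the right order at essentially every scale of width.

**Proposition 4.2 (The error term is optimal).** If $50\le\lceil K/p\rceil\le p/12$, some training set satisfies $\lambda_{\rm gen}\le\Lambda-p^2/72$.

**Example 4.3.** Let $p\ll K\ll m^2\ll p^2$. Form $\Omega$ from an $m\times m$ block and at most $2p$ further edges that make the graph connected. Taking $F$ to be the block gives $\lambda_{\rm gen}=(1+o(1))pK/2$.

Thus the secant formula can be too large by a factor of three, even with arbitrarily many examples per neuron. This is the worst possible factor when $N\ge K\gg p$, because then $2\Lambda\ge(p-1)K$.

For well-spread training sets the error disappears. Put
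$$D=3p-2,\qquad K_*=p(N-1)/D.$$

**Theorem 4.4 (Exact value).** There is a constant $C$ with the following property. Let $\Omega$ be a uniformly random set of $N\ge Cp\log p$ examples. With probability at least $1-1/p$, simultaneously for all $K$,
$$\lambda_{\rm gen}(\Omega,K)=\begin{cases}K(3p-2)/2,&K<K_*-D,\\[2pt] p(N-1)/2,&K>K_*+D.\end{cases}$$
The same formula holds for the full table $\Omega=\mathbb Z_p^2$ for every $p\ge5$.

**Remark 4.5.** Since $K_*=N/3+O(p)$, linear growth in the width stops at three examples per neuron. The main experiment of [CEDL26] has $p=53$, $K=1024$ and training fraction $0.4$. There $K(3p-1)/2=80{,}896$, whereas $\lambda_{\rm gen}\le p(N-1)/2<30{,}000$.

Proofs are given in Appendices B and C.

## 5 From Generic Parameters to Modular Addition

We now use the true labels. Call a parameter *exact* if it outputs $e_{a+b}$ on all $p^2$ inputs. LLCs refer to the training loss on $\Omega$.

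**Theorem 5.1.** Let $\Omega$ be any training set.

1. Every zero-loss parameter has $\lambda\le K(3p-2)/2$.
2. If $2p\le K\le p^2$, some exact parameter has $\lambda\ge\Lambda(\Omega,K)-O(p^{6/5}K^{4/5})$.

The value $K(3p-1)/2$ of [CEDL26, Corollary 5.4] is therefore never attained. The next result shows that it is asymptotically the largest LLC a solution can have.

**Corollary 5.2.** Let $\Omega$ be random as in Theorem 4.4, with $p\to\infty$, $K/p\to\infty$ and $K\le N/3$. With probability tending to one, the network has both

- an exact parameter with $\lambda=(3-o(1))\,pK/2$, and
- a zero-loss parameter that misclassifies every unseen pair and has $\lambda\le(1+o(1))\,pK/2$.

*Proof of Theorem 5.1 and Corollary 5.2.* See Appendix D. ∎

**Table 1.** LLCs in the regime of Corollary 5.2, with $K<K_*-D$.

| Point | Value in [CEDL26] | Value proved here |
|---|---|---|
| Linearised random initialisation | half the Fisher rank | $K(3p-2)/2$ |
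| Generic true parameter | $K(3p-1)/2$, conditionally | $K(3p-2)/2$ |
| Exact solution of largest LLC | not treated | $(3-o(1))pK/2$ |
| Constructed memorising solution | not treated | at most $(1+o(1))pK/2$ |

## 6 Conclusion

On one-hot pairs, the generic LLC is governed by forest packing in the training graph. For random data, the secant formula holds after subtracting $K/2$, until there are only about three examples per neuron. The corrected value describes both the linearised initialisation and a generic true parameter, so these two descriptions predict no fall in LLC.

**Limitations.** For $|K-K_*|\le D$ we determine the value only up to $O(p^2)$. The constant $C$ is large, so the exact formula for random sets is asymptotic. The solutions in Section 5 are constructed, and we make no claim that training finds them or about finite-temperature LLC estimators.

## A Sums of Generic Subspaces

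A *family* in a finite-dimensional space $E$ assigns to a generic $x\in\mathbb R^n$ the column space $T_x$ of a matrix that is polynomial in $x$. For a fixed subspace $Y$, the spaces $T_x\cap Y$ again form a family: solve the linear equations over $\mathbb R(x)$ and clear denominators.

The *core* $Z_K$ is the subspace of vectors that lie in $T_{x_1}+\dots+T_{x_K}$ for generic $(x_1,\dots,x_K)$. If $g\in GL(E)$ satisfies $gT_x=T_{\gamma x}$ for an invertible linear map $\gamma$, then $g$ preserves $Z_K$.

**Lemma A.1 (after [Ådl87, BC23]).** Let $D'$ be the generic dimension of $T_x$ modulo $Z_K$. Any $k\le K-D'$ generic members of the family are independent modulo $Z_K$. In particular, for generic $x_1,\dots,x_K$,
$$\dim(T_{x_1}+\dots+T_{x_K})\ge\dim Z_K+D'(K-D').$$

*Proof.* Work modulo $Z_K$. Let $a_k$ be the generic dimension of $T_x\cap(T_{x_1}+\dots+T_{x_k})$. This sequence is non-decreasing and bounded by $D'$.

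Suppose $0<a_k=a_{k+1}$ for some $k\le K$. Adding a generic summand then leaves the intersection unchanged. Hence so does exchanging one summand for another generic one. After $k$ exchanges,
$$T_x\cap\sum_{i\le k}T_{x_i}=T_x\cap\sum_{i\le k}T_{y_i}$$
for generic $x$, $(x_i)$ and $(y_i)$. Fix $x$ and $(x_i)$. The left side is then a fixed non-zero subspace contained in a generic sum of $k\le K$ members. This contradicts the definition of $Z_K$.

So once positive, the sequence increases strictly up to index $K+1$. Since $a_{K+1}\le D'$, we have $a_k=0$ for $k\le K-D'$. ∎

**The two families used below.** A neuron $x=(v,w)$ contributes to the Jacobian the space
$$T_x=\mathbb R^p\otimes\ell(w)^2+v\otimes L_w,\qquad L_w=\{\ell(w)\ell(\xi):\xi\in\mathbb R^{A\sqcup B}\}.$$
Its bilinear counterpart is
$$S_x=\mathbb R^p\otimes(w_aw_b)_{ab}+v\otimes M_w,\qquad M_w=\{(\xi_aw_b+w_a\xi_b)_{ab}:\xi\in\mathbb R^{A\sqcup B}\}.$$

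After rescaling coordinates, $L_w$ and $M_w$ are both the image of the incidence matrix of $\Omega$. The two summands of $T_x$ meet in a line, and so do those of $S_x$. Thus, for generic $x$ and non-empty $F\subseteq\Omega$,
$$\dim T_x|_F=\dim S_x|_F=p-1+\operatorname{rk}F.\tag{1}$$

Let $\mathcal A\subseteq\mathbb R^\Omega$ be the space of functions $f(a)+g(b)$. It contains $\mathbf 1$ and has dimension less than $2p$. Expanding the products gives
$$L_w+\mathcal A=M_w+\mathcal A,\qquad T_x+\mathbb R^p\otimes\mathcal A=S_x+\mathbb R^p\otimes\mathcal A.\tag{2}$$
Hence the centred Jacobian of any network has rank at least $\dim\sum_jS_{x_j}-2p^2$.

Both families are invariant under $GL_p$ acting on the outputs. The subspaces invariant under this action have the form $\mathbb R^p\otimes Z$.

The family $S_x$ is also invariant under the torus that multiplies coordinate $ab$ by $t_at_b$. Distinct edges carry distinct characters of this torus. So the subspaces invariant under both actions are exactly the spaces $\mathbb R^p\otimes\mathbb R^{\Omega\setminus F}$.

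## B Proof of the Forest-Packing Law

*Proof of Theorem 4.1.* The Jacobian has $pN$ rows. By (1), its rank is also at most $p|\Omega\setminus F|+K(p-1+\operatorname{rk}F)$ for every $F$. This proves the upper bound.

For the lower bound, apply Lemma A.1 to the family $S_x$. Its core is $\mathbb R^p\otimes\mathbb R^{\Omega\setminus F}$ for some $F$. If $F=\emptyset$, a generic sum has dimension $pN\ge2\Lambda$. Otherwise $D'=p-1+\operatorname{rk}F\le3p$, and a generic sum has dimension at least
$$p|\Omega\setminus F|+K(p-1+\operatorname{rk}F)-9p^2\ge2\Lambda-9p^2.$$
By (2), $2\lambda_{\rm gen}\ge2\Lambda-11p^2$. ∎

*Proof of Proposition 4.2.* Put
$$\kappa=\lceil K/p\rceil,\qquad m=6\kappa,\qquad h=\lfloor p/m\rfloor\ge2,\qquad s=\lceil\sqrt{2\kappa}\,\rceil.$$
Take $h$ vertex-disjoint complete $m\times m$ blocks $A_i\times B_i$. For each $i<h$, add a *hinge*: all edges between $s$ vertices of $A_i$ and $s$ vertices of $B_{i+1}$.

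We first compute $\Lambda$. A cut of the non-isolated vertices either splits a block or contains a whole hinge, so it has at least $2\kappa$ edges. Summing over the components of $F$ gives $|\Omega\setminus F|\ge\kappa(\operatorname{rk}\Omega-\operatorname{rk}F)$ for every $F$. Also $pN\ge phm^2\ge3pK$, because $hm\ge p/2$. Therefore
$$2\Lambda=K(p-1+\operatorname{rk}\Omega).$$

Let $\xi_i$ be the indicator of the vertices in the first $i$ blocks. Then $\ell(\xi_i)$ is the indicator of hinge $i$. As $w$ and $i<h$ vary, the vectors $\ell(w)\ell(\xi_i)$ span a space $Z$ of dimension at most $2s(h-1)$. Every generic $T_x$ meets $\mathbb R^p\otimes Z$ in dimension at least $h-1$. Counting modulo $\mathbb R^p\otimes Z$ gives
$$2\lambda_{\rm gen}\le2\Lambda-(h-1)(K-2ps).$$
Finally, $K-2ps\ge p\kappa/2$ because $\kappa\ge50$, and $h-1\ge p/(18\kappa)$. The product is at least $p^2/36$. ∎

## C Proof of the Exact Formula

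For a subspace $Z\subseteq\mathbb R^\Omega$, let $\nu(Z)$ be the generic dimension of $L_w\cap Z$.

### C.1 A criterion

**Lemma C.1.** Suppose that $\Omega$ connects all $2p$ vertices and that $\nu(\mathbb R\mathbf 1)=0$. Suppose also that
$$p(\dim Z-1)\ge K_*\,\nu(Z)\tag{3}$$
for every proper subspace $Z\ni\mathbf 1$ invariant under the automorphisms of $\Omega$. Then the formula of Theorem 4.4 holds.

*Proof.* Regard $T_x$ as a family in $E=\mathbb R^p\otimes(\mathbb R^\Omega/\mathbb R\mathbf 1)$, which has dimension $K_*D$. Here *invariant* refers to $GL_p$ together with the graph automorphisms.

The polynomials $(w_a-w_b)^2$, $ab\in\Omega$, are linearly independent. So for a fixed proper subspace $Z$, the vector $\ell(w)^2$ generically lies outside $Z$. Since $\dim L_w=2p-1$, the dimension of $T_x$ modulo $\mathbb R^p\otimes Z$ is $D-\nu(Z)>0$. In particular $\dim T_x=D$ in $E$, and (3) gives
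$$\dim Y\ge K_*\dim(T_x\cap Y)\quad\text{for every invariant }Y\subseteq E.\tag{4}$$
For $Y=E$ this is an equality.

*Widths $K<K_*-D$.* Suppose that $K$ generic members are dependent. Choose an invariant $Y$ of least dimension for which $K$ generic spaces $T_{x_j}\cap Y$ are dependent. Let $Y'\subseteq Y$ be the core of the family $T_x\cap Y$ for $K+D$ summands. It is invariant.

By Lemma A.1, the $K$ spaces are independent modulo $Y'$. Every term of a dependency therefore lies in $Y'$, and minimality forces $Y'=Y$. Hence
$$\dim Y\le(K+D)\dim(T_x\cap Y)<K_*\dim(T_x\cap Y),$$
contradicting (4). The generic rank is thus $KD$.

*Widths $K>K_*+D$.* Suppose that the core $Y=Z_K$ of the family $T_x$ is proper. Put $D'=D-\dim(T_x\cap Y)>0$. Lemma A.1 gives
$$K_*D\ge\dim Y+D'(K-D')>\dim Y+D'K_*,$$
again contradicting (4). The generic rank is thus $\dim E=p(N-1)$. ∎

### C.2 The full table

Let $\mathcal I$ be the space of matrices with zero row and column sums. Under row and column permutations, $\mathbb R^{p\times p}/\mathbb R\mathbf 1$ is a sum of three non-isomorphic irreducible representations. Transposition exchanges two of them. The proper invariant subspaces containing $\mathbf 1$ are therefore $\mathbb R\mathbf 1$, $\mathcal A$ and $\mathbb R\mathbf 1\oplus\mathcal I$.

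Write bars for centring. The projection of $\ell(w)\ell(\xi)$ to $\mathcal I$ is $-\bar\xi_A\otimes\bar w_B-\bar w_A\otimes\bar\xi_B$. It vanishes only when $(\bar\xi_A,\bar\xi_B)$ is a multiple of $(\bar w_A,-\bar w_B)$. So $L_w\cap\mathcal A$ is spanned by $w_a-w_b$ and $w_a^2-w_b^2$. This gives $\nu(\mathcal A)=2$ and $\nu(\mathbb R\mathbf 1)=0$. Also $\nu(\mathbb R\mathbf 1\oplus\mathcal I)\le2p-2$, because this subspace misses $\ell(w)^2$.

Condition (3) now follows from
$$(2p-2)(3p-2)\ge2(p^2-1),\qquad(p-1)^2(3p-2)\ge(2p-2)(p^2-1).$$
Both hold for $p\ge4$. This proves Theorem 4.4 for the full table.

### C.3 Expanding training sets

Put $\Delta=N/p$. Call $\Omega$ *expanding* if $\Delta\ge2500$, every degree is at least $0.99\Delta$, and
$$\big|e(S,T)-\Delta|S||T|/p\big|\le0.01\,\Delta\sqrt{|S||T|}\qquad(S\subseteq A,\ T\subseteq B).\tag{5}$$
For any vertex set $S$, subtracting twice the number of internal edges from the degree sum gives
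$$e(S,S^c)\ge\Delta|S|\Big(0.98-\frac{|S|}{2p}\Big).\tag{6}$$
In particular, an expanding graph is connected.

**Lemma C.2.** Let $R$ be a vertex set such that every non-empty $S\subseteq R$ contains a vertex with at least $\delta$ neighbours outside $S$. Suppose that for generic $w$, the space
$$\{\xi:\operatorname{supp}\xi\subseteq R,\ \ell(w)\ell(\xi)\in Z\}$$
has dimension at least $\nu$. Then $\dim Z\ge\delta\nu$.

*Proof.* We use induction on $|R|$, the empty case being trivial. Choose $x\in R$ with a set $H$ of at least $\delta$ edges leaving $R$. Put $Z'=\{f\in Z:f|_H=0\}$. Any $\xi$ in the displayed space with $\xi_x=0$ is supported on $R\setminus\{x\}$ and satisfies $\ell(w)\ell(\xi)\in Z'$.

If generically every $\xi$ in the space has $\xi_x=0$, induction gives $\dim Z'\ge\delta\nu$.

Otherwise, generically some $\xi$ has $\xi_x=1$. Then $Z|_H$ contains $(w_x-w_y)_{xy\in H}$ for generic $w$, so $Z|_H=\mathbb R^H$. Induction gives
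$$\dim Z=|H|+\dim Z'\ge\delta+\delta(\nu-1).\qquad∎$$

**Lemma C.3.** If $\Omega$ is expanding, every subspace $Z\subseteq\mathbb R^\Omega$ satisfies $\dim Z\ge0.4\,\Delta\,\nu(Z)$.

*Proof.* Write $z=\dim Z$ and $\nu=\nu(Z)$.

**Case 1: $z\ge1.5p$.** Put $Z'=Z+\mathcal A$, of dimension $z'\le z+2p$. By (2), $M_w$ has dimension at most $2p-1-\nu$ modulo $Z'$. This holds for generic $w$, and hence for all $w$. By torus invariance, it also holds for every torus translate of $Z'$.

Choose a one-parameter subgroup of the torus with distinct weights on the edges. Along it, $Z'$ tends to a coordinate subspace $\mathbb R^{\Omega\setminus F}$ with $|\Omega\setminus F|=z'$. Rank cannot increase in a limit, so $\operatorname{rk}F\le2p-1-\nu$. Thus $F$ has at least $\nu+1$ components.

Let $R$ be the union of all components except a largest one. Each component $S\subseteq R$ has $1\le|S|\le p$. By (6), it has at least $\max\{0.97\Delta,\ 0.48\Delta|S|\}$ boundary edges, and none of them lies in $F$. Hence
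$$z'\ge0.485\,\Delta\nu,\qquad z'\ge0.24\,\Delta|R|.$$

If $z\ge10p$, then $z\ge z'/1.2\ge0.4\Delta\nu$.

If $z<10p$, then $|R|\le50p/\Delta\le0.02p$. Applying (6) to $R$ gives $z'\ge0.97\Delta|R|\ge0.97\Delta\nu$. Since $z\ge1.5p$, we conclude that $z\ge3z'/7\ge0.4\Delta\nu$.

**Case 2: $z<1.5p$.**

*Step 1: split the vertices.* Choose $z$ edges on which the restriction of $Z$ is injective. Their components have at most $z+1$ vertices each. We can therefore group these components, including isolated vertices, into two sets $G_1,G_2$ with sizes in $[0.4p,1.6p]$. Indeed, take $G_1$ to be one component of size at least $0.4p$ if there is one, and otherwise add components until the size first reaches $0.4p$.

Call an edge *internal* if its ends lie in the same $G_i$, and *crossing* otherwise. Restriction to the internal edges is injective on $Z$. Let $\widetilde Z$ be obtained from $Z$ by setting the crossing coordinates to zero, so that $\dim\widetilde Z=z$.

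*Step 2: the crossing edges have a large component.* Write $A_i=A\cap G_i$ and $B_i=B\cap G_i$. After exchanging the groups if necessary, $|A_1|+|B_2|\ge p$. Moreover
$$\big||A_1|-|B_2|\big|=\big||G_1|-p\big|\le0.6p,$$
so both $A_1$ and $B_2$ have size at least $0.2p$.

Split the components of the graph induced on $A_1\cup B_2$ into two unions $X$ and $X'$, where $|X\cap A_1|\ge0.1p$. By (5), sets $S\subseteq A$ and $T\subseteq B$ with no edge between them have $|S||T|\le10^{-4}p^2$. This gives first $|X'\cap B_2|\le0.001p$, and then $|X'\cap A_1|\le0.001p$.

So every such split has a side with at most $0.002p$ vertices. Consequently one component $Q$ has at least $0.99p$ vertices. All its edges are crossing.

*Step 3: move the two groups apart.* Fix $w$ and a vertex $q\in Q$, and put $w_t=w+t\mathbf 1_{G_1}$. Kernel dimension can only increase at special parameters. So for every $t$, the space
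$$\{\xi:\xi_q=0,\ \ell(w_t)\ell(\xi)\in Z\}$$
contains $\nu$ orthonormal vectors. Let $t\to\infty$ along a sequence on which they converge, and let $\xi_t\to\xi$ be one of them.

On internal edges, $\ell(w_t)\ell(\xi_t)=\ell(w)\ell(\xi_t)$ stays bounded. By injectivity of the restriction, $\ell(w_t)\ell(\xi_t)$ stays bounded on all edges. On crossing edges $|\ell(w_t)|\to\infty$, so $\ell(\xi)=0$ there. Thus $\xi$ vanishes on $Q$, and $\ell(w)\ell(\xi)\in\widetilde Z$. We have obtained $\nu$ independent vectors with these two properties.

*Step 4: conclude.* The set $R=Q^c$ has at most $1.01p$ vertices. By (6), it satisfies the hypothesis of Lemma C.2 with $\delta=0.475\Delta$. Applying that lemma to $\widetilde Z$ gives $z\ge0.475\Delta\nu$. ∎

*Proof of Theorem 4.4 for random sets.* Let $\Omega$ be expanding. Lemma C.3 gives $\nu(\mathbb R\mathbf 1)=0$. Condition (3) is trivial when $\nu(Z)=0$. When $\nu(Z)\ge1$, the lemma and $p\ge\Delta\ge2500$ give
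$$p(\dim Z-1)\ge0.39\,N\nu(Z)\ge K_*\nu(Z).$$
So Lemma C.1 applies.

It remains to show that a random set is expanding. First include each edge independently with probability $\Delta/p$, and let $M$ be the $p\times p$ adjacency matrix. The matrix Bernstein inequality [Tro12, Theorem 1.6] gives
$$\Pr\big(\|M-\mathbb EM\|\ge t\big)\le2p\exp\Big(-\frac{t^2}{2\Delta+2t/3}\Big).$$
Taking $t=0.01\Delta$ yields (5), and the Chernoff bound controls the degrees. The total failure probability is at most $4pe^{-c\Delta}$ for an absolute $c>0$.

The most likely number of edges is $N$, so conditioning on $|\Omega|=N$ costs a factor of at most $p^2+1$. For $\Delta\ge C\log p$ with $C$ large, we have $\Delta\ge2500$ and a failure probability of at most $1/p$. ∎

## D Solutions of Modular Addition

*Proof of Theorem 5.1(1).* A neuron's output is unchanged by
$$(v,w)\mapsto(s^{-2}v,\ sw+t\mathbf 1).$$
This gives a surface through $(v,w)$ unless $v=0$ and $w\in\mathbb R\mathbf 1$. In that case we may vary $w$ freely instead. The zero set therefore contains a $2K$-dimensional submanifold through any zero. There are $3pK$ parameters, so (F2) gives the bound. ∎

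*Proof of Theorem 5.1(2).* We add, to a narrow exact solution, groups of neurons whose outputs cancel but whose tangent spaces are nearly independent.

**Step 1: a narrow solution.** We use a Fourier construction as in [Gro23, Tia25], based on
$$(\cos\alpha+\cos\beta)^2+(\sin\alpha-\sin\beta)^2=2+2\cos(\alpha+\beta).$$
Take $\alpha=2\pi ka/p+\phi$ and $\beta=2\pi kb/p$, for $1\le k\le(p-1)/2$ and $\phi\in\{0,\pi/2\}$. Together with one constant neuron, these features span all functions of $a+b$. This gives an exact solution with $2p-1$ neurons.

**Step 2: cancelling cells.** Put $m=\lfloor(K/p)^{1/5}\rfloor$, so that $m^2\le p$ and $2m\le p$. A *cell* has free parameters
$$u_i\in\mathbb R^A,\qquad u_i'\in\mathbb R^B,\qquad y_i,y_i'\in\mathbb R^p\qquad(1\le i\le m).$$
Let $u_0$ and $u_0'$ be the means of the $u_i$ and of the $u_i'$. Set $y_0=-\sum_{i\ge1}y_i$ and $y_0'=-\sum_{i\ge1}y_i'$. Set $\sigma_0=-m$ and $\sigma_i=1$ for $i\ge1$. The cell consists of the $(m+1)^2$ neurons
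$$w_{ij}=(u_i,u_j'),\qquad v_{ij}=\sigma_jy_i+\sigma_iy_j'\qquad(0\le i,j\le m).$$

Since $\sum_j\sigma_j=0$ and $\sum_j\sigma_ju_j'=0$,
$$\sum_{i,j}\sigma_jy_i\big(u_i(a)-u_j'(b)\big)^2=\Big(\sum_iy_i\Big)\sum_j\sigma_ju_j'(b)^2=0.$$
The terms involving $y'$ vanish in the same way. A cell therefore outputs zero on the whole table.

Let $\mathcal S=\sum_{i,j\ge1}S_{(v_{ij},w_{ij})}$. As the free parameters vary, $\mathcal S$ is a family of dimension at most $3pm^2$. It is invariant under $GL_p$ and the torus.

**Step 3: the rank of one cell.** Let $F'\subseteq\Omega$ be non-empty, with every non-isolated vertex of degree at least $m^2$. We claim that generically
$$\dim\mathcal S|_{F'}\ge m^2\big(p-2m+\operatorname{rk}F'-2p/m\big).\tag{7}$$

Let $P$ be the $2m$-dimensional span of the $y_i$ and $y_i'$. The $m^2$ products $u_i\otimes u_j'$ with $i,j\ge1$ are generically independent on $F'$. To see this, specialise the $u_i$ to indicators of distinct non-isolated vertices, each of which has at least $m$ neighbours. Hence $\mathcal S|_{F'}$ has dimension $m^2(p-2m)$ modulo $P\otimes\mathbb R^{F'}$.

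Inside $P\otimes\mathbb R^{F'}$, the space $\mathcal S|_{F'}$ contains the image of the map
$$(\xi^{ij})\longmapsto\Big(\sum_{i,j\ge1}(y_i+y_j')\big(\xi_a^{ij}u_j'(b)+u_i(a)\xi_b^{ij}\big)\Big)_{ab\in F'}.$$
Order the vertices and assign each edge to its later endpoint. The map is then block triangular, with $m^2$ variables at each vertex.

In the diagonal block of $a\in A$, the coefficient of $y_i$ on the edge $ab$ is $\sum_j\xi_a^{ij}u_j'(b)$. This block is therefore injective if $a$ has at least $m$ earlier neighbours. The coefficients of the $y_j'$ give the same conclusion for vertices of $B$.

In a uniformly random order, a non-isolated vertex has fewer than $m$ earlier neighbours with probability at most $1/m$. So some order has at least $\operatorname{rk}F'-2p/m$ injective blocks. This proves (7).

**Step 4: many cells.** Add $n=\lfloor(K-2p)/(m+1)^2\rfloor$ generic cells to the narrow solution, and set the remaining neurons to zero. The resulting parameter is exact.

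The core of $\mathcal S$ for $n$ summands is $\mathbb R^p\otimes\mathbb R^{\Omega\setminus F}$ for some $F$. By Lemma A.1 and (2), the centred Jacobian has rank at least
$$p|\Omega\setminus F|+n\dim\mathcal S|_F-9p^2m^4-2p^2.\tag{8}$$

Repeatedly delete from $F$ all edges at a vertex of positive degree less than $m^2$. This removes at most $2pm^2$ edges and leaves a set $F'$.

If $F'=\emptyset$, then (8) is at least $pN-O(p^2m^4)$. Otherwise (7) applies. Since $K-2p-2K/m-m^2\le nm^2\le K$, expression (8) is then at least
$$p|\Omega\setminus F'|+K(p+\operatorname{rk}F')-O(p^2m^4+pK/m).$$
By the choice of $m$, the rank is at least $2\Lambda-O(p^{6/5}K^{4/5})$ in both cases. Now apply (F1). ∎

*Proof of Corollary 5.2.* The generic rank is non-decreasing in $K$, and $K\le K_*+1$. Theorems 4.1 and 4.4 therefore give $2\Lambda\ge K(3p-2)-O(p^2)$. Since $p^{6/5}K^{4/5}=o(pK)$, Theorem 5.1 provides the first parameter.

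For the second, define $s(a,b)=0$ on $\Omega$. On unseen pairs, let $s(a,b)=2$ if $a+b\ne0$ and $s(a,b)=-2$ if $a+b=0$. The function $e_{a+b}+s(a,b)e_0$ fits $\Omega$ and misclassifies every unseen pair.

The matrix $s$ is a sum of $p$ products $f(a)g(b)$, and each product is a difference of two neuron features. With Step 1, this function is realised by $4p$ neurons. Give all other neurons output weight zero.

The input weights of those other neurons can vary freely. So the zero set contains an affine space through this parameter of codimension $12p^2+p(K-4p)$. By (F2), $\lambda\le pK/2+4p^2=(1+o(1))pK/2$. ∎
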